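\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\im}{\sqrt{-1}\,}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defin}[prop]{Definition}
\newtheorem{cor}[prop]{Corollary}

\title{The Query Complexity of\\ Testing Quantum Channels in Diamond Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

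\begin{document}
\maketitle

\begin{abstract}
Channel certification is the problem of deciding from queries whether an unknown quantum channel equals a given one or is $\eps$-far from it in diamond distance.
For input dimension $d$, output dimension $m$, and testers with quantum memory, its complexity has been known only to lie between $\Omega(dm/\eps^2)$ and $O(d^2m/\eps^2)$.
In this paper, we show that it is $(d^2+d^{5/3}m)/\eps^2$ up to factors polylogarithmic in $dm$, which is $d^{8/3}/\eps^2$ for equal dimensions.
The upper bound uses only copies of Choi states and holds even if both channels are unknown.
The lower bound holds for the completely depolarizing channel against all adaptive coherent testers.
It follows from an operator-norm bound on the higher derivatives of a tester's acceptance probability.
We also determine the complexity when the ancilla in the definition of the distance has limited dimension, and we apply the results to replacement channels and two-outcome measurements.
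\end{abstract}

\section{Introduction}\label{sec:intro}
Identity testing asks whether an unknown source of data agrees with a given model, and two-sample testing asks whether two unknown sources agree with each other.
Both tasks usually need much less data than learning the source.
For example, uniformity of a distribution on $m$ points is tested with $\Theta(\sqrt m/\eps^2)$ samples~\cite{paninski}, and equality of $m$-dimensional quantum states with $\Theta(m/\eps^2)$ copies~\cite{ow,bow}.
For a quantum channel with input dimension $d$ and output dimension $m$, the standard metric is the diamond distance, which takes the worst case over inputs entangled with an ancilla.
A tester of a channel chooses its inputs, and it may do so adaptively while keeping earlier outputs in a quantum memory.

The number of queries that such a tester needs has, however, remained open.
Unitary reference channels are understood~\cite{ffgo,cwz}, and testers without quantum memory are studied in~\cite{ffgo,ras,senge}.
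For a general reference channel, the best upper bound is $O(d^2m/\eps^2)$, obtained by estimating the Hilbert--Schmidt distance between Choi states~\cite{bow,ffgo}.
Rosenthal et al.~\cite{ras} proved a lower bound of $\Omega(\sqrt d/\eps)$ for every reference channel.
Recently, Ghosh, Jackson, and Datta~\cite{gjd} asked for the complexity of testing the completely depolarizing channel with adaptive coherent strategies.
They proved a lower bound of $\Omega(dm/\eps^2)$ for these strategies and of $\Omega((d^2+d^{3/2}m)/\eps^2)$ for non-adaptive ones, and left open whether the crossover of the latter bound at $m\approx d^{1/2}$ is real.

In this paper, we answer these questions up to logarithmic factors.
The complexity is
\[
\widetilde\Theta\bigg(\frac{d^2+d^{5/3}m}{\eps^2}\bigg)
\]
for the completely depolarizing channel, for the worst reference channel, and for two unknown channels.
Thus, both the upper and the lower bounds improve polynomially, and the crossover is at $m\approx d^{1/3}$.

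The exponent $5/3$ comes from a competition between two tests.
Suppose that the channels differ on an $r$-dimensional subspace of inputs.
The Hilbert--Schmidt test then uses $d^2m/(r\eps^2)$ queries, whereas a scan over all $r$-dimensional subspaces uses about $(d^2+d^{3/2}r^{1/2}m)/\eps^2$.
The terms that involve $m$ agree at $r=d^{1/3}$.
Pairing a global statistic with a scan is familiar from sparse signal detection~\cite{bi}.
For channels, we add a third test, which detects coherences between input subspaces of very different dimensions.

For the lower bound, we hide a random perturbation on a random subspace of dimension $d^{1/3}$.
The difficulty is that an adaptive tester may steer its inputs toward this subspace.
We control all testers at once through the derivatives of their acceptance probability, for which we prove a noncommutative analogue of the Fourier growth bounds for decision trees~\cite{tal,ssw}.

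Section~\ref{sec:background} recalls channels and testers, and Section~\ref{sec:main} states the main theorems.
Sections~\ref{sec:upper} and~\ref{sec:lower} give the ingredients of the upper and lower bounds, respectively.
Section~\ref{sec:application} contains applications, and Section~\ref{sec:conclusion} concludes.
Notations and standard facts are collected in Appendix~\ref{ap:notation}, and all proofs are in Appendices~\ref{ap:upper}--\ref{ap:cor}.

\section{Background}\label{sec:background}
We recall channels and their distances in Subsection~\ref{sec:channel}, testers in Subsection~\ref{sec:tester}, and two results on state testing in Subsection~\ref{sec:state}.

\subsection{Quantum channel and distance}\label{sec:channel}
Let $A=\C^d$ and $B=\C^m$, where $d\ge1$ and $m\ge2$.
For a linear map $\cL$ from operators on $A$ to operators on $B$, let $J(\cL)=\sum_{x,y}e_xe_y^*\otimes\cL(e_xe_y^*)$.
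A map $\cN$ is a {\em channel} if $J(\cN)\ge0$ and $\Tr_BJ(\cN)=I$.
One use of $\cN$ prepares its {\em Choi state} $J(\cN)/d$.
The {\em completely depolarizing channel} is $\cD(X)=\Tr(X)I/m$.

For $1\le a\le d$ and a difference $\cL$ of two channels, let $\|\cL\|_{(a)}$ be the maximum of $\|(\mathrm{id}\otimes\cL)(\rho)\|_1$ over states $\rho$ on $\C^a\otimes A$.
Pure states suffice, so
\begin{equation}\label{eq:norm}
\|\cL\|_{(a)}=\max\big\{\|(\alpha\otimes I)J(\cL)(\alpha^*\otimes I)\|_1\ \big|\ \alpha\in\C^{a\times d},\ \|\alpha\|_2=1\big\}.
\end{equation}
The case $a=d$ is the {\em diamond distance}, and the case $a=1$ is the {\em induced trace distance}~\cite{watrous}.

\subsection{Tester}\label{sec:tester}
An {\em $n$-query tester} consists of a unit vector $\Psi_0\in\cH_0$, isometries $R_t:\cH_{t-1}\to A\otimes\cH_t'$ for $t=1,\ldots,n$, and an operator $0\le M\le I$ on $\cH_n$, where $\cH_t=\cH_t'\otimes B$.
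After each $R_t$, the unknown channel turns $A$ into $B$.
At the end, the tester measures $\{M,I-M\}$ and accepts on the first outcome.
The memory spaces have arbitrary finite dimensions.
By purification, this covers randomness, intermediate measurements, ancillas, and coherent adaptivity.

A tester {\em certifies} a channel $\cM$ if it accepts with probability at least $2/3$ when the unknown channel $\cN$ equals $\cM$, and with probability at most $1/3$ when $\|\cN-\cM\|_{(a)}\ge\eps$.
In {\em two-sample testing}, the requirement is the same, but $\cM$ is also unknown and accessed by queries.
Certification reduces to two-sample testing because a known channel can be simulated.

\subsection{Testing quantum states}\label{sec:state}
\begin{thm}[{\cite[Theorem 1.4]{bow}}]\label{thm:bow}
With $O(1/\eta^2)$ copies of each of two unknown states, one can distinguish $\rho=\sigma$ from $\|\rho-\sigma\|_2\ge\eta$ with probability at least $0.9$.
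\end{thm}
\begin{thm}[\cite{ow}]\label{thm:ow}
For $\eps$ below an absolute constant, distinguishing $\rho=I/m$ from $\|\rho-I/m\|_1\ge\eps$ with probability at least $2/3$ requires $\Omega(m/\eps^2)$ copies.
\end{thm}

\section{Query complexity of channel testing}\label{sec:main}
In this section, we state matching bounds for every ancilla dimension $a$.
Throughout the paper, we put
\[
\ell=\log(2dm),\qquad r_*=\min\{a,d^{1/3}\},\qquad h=1+m\sqrt{r_*/d},\qquad T=d^2h=d^2+d^{3/2}r_*^{1/2}m.
\]
\begin{thm}[Upper bound]\label{thm:upper}
For $0<\eps\le2$, two-sample testing in the distance $\|\cdot\|_{(a)}$ is solved by a joint measurement on $O(\ell^9T/\eps^2)$ copies of the two Choi states.
\end{thm}
\begin{thm}[Lower bound]\label{thm:lower}
For $0<\eps\le2^{-14}$, every tester that certifies $\cD$ in the distance $\|\cdot\|_{(a)}$ makes $\Omega(\ell^{-18}T/\eps^2)$ queries.
\end{thm}
We have not optimized the powers of $\ell$, and $\widetilde\Theta$ hides only such powers.
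Taking $a=d$ and $a=1$ gives the following.
\begin{cor}
Let $0<\eps\le2^{-14}$.
Certification of $\cD$, certification of the worst reference channel, and two-sample testing all have query complexity $\widetilde\Theta((d^2+d^{5/3}m)/\eps^2)$ in diamond distance, and $\widetilde\Theta((d^2+d^{3/2}m)/\eps^2)$ in induced trace distance.
\end{cor}
In particular, adaptivity saves at most a polylogarithmic factor in these problems.
The hard channels of~\cite{gjd} are already far from $\cD$ in induced trace distance, so they cannot give the exponent $5/3$.

\section{A tester based on Choi states}\label{sec:upper}
In Subsection~\ref{sec:structure}, we show that two distant channels differ in one of three ways.
In Subsection~\ref{sec:scan}, we give the tests that detect them.
We write $\Delta=J(\cN-\cM)$.

\subsection{Structure of the difference of two channels}\label{sec:structure}
\begin{defin}[Compressed difference]
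Let $\cO_{i,j}$ be the set of pairs $(U,O)$, where $U:\C^i\to A$ is an isometry and $O:\C^i\otimes B\to\C^j\otimes B$ is a contraction whose range lies in $\C^j\otimes B'$ for some subspace $B'\subseteq B$ with $\dim B'\le m/h$.
Write $O=\sum_{b=1}^je_b\otimes O_b$ with $O_b:\C^i\otimes B\to B$.
We define $Y(U,O)\in\C^{d\times j}$ by
\[
Y(U,O)_{x,b}=\Tr\big[O_b^*(e_x^*\otimes I)\Delta(U\otimes I)\big].
\]
\end{defin}
\begin{prop}\label{prop:structure}
Assume $\|\cN-\cM\|_{(a)}\ge\eps$, and let $\eta=c\eps/\ell^3$ for a small absolute constant $c$.
Then, at least one of the following holds:
\begin{enumerate}
\item $\|\Delta\|_2\ge\eta/\sqrt h$.
\item For some integers $1\le i\le j\le\min\{r_*,2hi\}$, there are projections $P$ and $Q$ on $A$, of ranks at most $i$ and $j$, such that $\|Q\Delta P\|_1\ge\eta\sqrt{ij}$.
\item For some integers $1\le i\le j\le r_*$ and $(U,O)\in\cO_{i,j}$, the matrix $Y=Y(U,O)$ satisfies $\|Y\|_2^2\ge i\max\{\eta^2,\|Y\|^2\}$.
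\end{enumerate}
\end{prop}

\subsection{Tests with exponentially small level}\label{sec:scan}
Theorem~\ref{thm:bow} handles the first case.
In the other cases, we scan a net of possible witnesses, so each test must have a very small probability of false rejection.
A {\em test} is an operator $0\le\Gamma\le I$, and it rejects a state $\Sigma$ with probability $\Tr\Sigma\Gamma$.
Let $s_D(\cdot)$ denote the $D$-th largest singular value.

\begin{prop}\label{prop:testA}
Let $D\in\mathbb N$, $k\ge1$, $0<\zeta\le2$, and $t\ge C(k+D\sqrt k)/\zeta^2$.
There is a test on $2t$ copies of $\rho\otimes\sigma$ that rejects with probability at most $e^{-k}$ whenever $\rho=\sigma$, and with probability at least $0.99$ whenever
\[
s_D(\rho-\sigma)\ge\zeta/D\quad\text{and}\quad\|\rho-\sigma\|\le\sqrt{k/t}.
\]
\end{prop}
The statistic is built from products of partial swaps, as in the density matrix exponentiation of Lloyd, Mohseni, and Rebentrost~\cite{lmr}.
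The next test detects coherence between two subspaces and gains from one of them having small weight.

\begin{prop}\label{prop:testB}
Let $P_1,P_2$ be projections with $P_1P_2=0$, and let $1\le i\le d\le t$ and $k\ge1$.
There is a test on $2t$ copies of a state $\omega$ that rejects with probability at most $e^{-k}$ whenever $\omega$ commutes with $P_1$ and $P_2$, and with probability at least $0.99$ whenever $\Tr P_1\omega\le i/d$, $\|P_2\omega P_2\|\le1/d$, and $X=P_2\omega P_1$ satisfies
\[
\|X\|_2^2\ge\max\Big\{\frac i2\|X\|^2,\ \frac it,\ \frac{Ck}{td}\Big\}.
\]
\end{prop}
Tests for different witnesses do not commute.
We merge them by thresholding their sum, as in the quantum OR lemma of Harrow, Lin, and Montanaro~\cite{hlm}.
\begin{lemma}\label{lem:or}
Let $\Gamma_1,\Gamma_2,\ldots$ be finitely many tests, and let $\Gamma$ be the spectral projection of $\sum_x\Gamma_x$ on $(0.01,\infty)$.
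For every state $\Sigma$, we have $\Tr\Sigma\Gamma\le100\sum_x\Tr\Sigma\Gamma_x$.
If $\Tr\Sigma\Gamma_x\ge0.98$ for some $x$, then $\Tr\Sigma\Gamma\ge3/4$.
\end{lemma}
These statements and Theorem~\ref{thm:upper} are proved in Appendix~\ref{ap:upper}.

\section{Lower bound for adaptive testers}\label{sec:lower}
In Subsection~\ref{sec:derivative}, we bound the derivatives of the acceptance probability of an arbitrary tester.
In Subsection~\ref{sec:hard}, we apply the bound to two families of random channels.

\subsection{Derivatives of the acceptance probability}\label{sec:derivative}
Let $E=\C^m$, let $\tau=m^{-1}\Tr_E$, and let $\Phi=m^{-1/2}\sum_be_b\otimes e_b\in E\otimes B$.
For an operator $K$ on $A\otimes E$, put
\[
\cN_K(X)=\Tr_{A\otimes E}\big[K(X\otimes\Phi\Phi^*)\big].
\]
Then, $J(\cN_K)=K^{\mathsf T}/m$ and $\Tr\cN_K(X)=\Tr[\tau(K)X]$.
Hence, $\cN_K$ is a channel exactly when $K\ge0$ and $\tau(K)=I$, and $\cN_I=\cD$.

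Given a tester, define $\Psi_t=(R_t\Psi_{t-1})\otimes\Phi$.
Here, the $B$-half of $\Phi$ joins the memory, while the $t$-th input and the $E$-half of $\Phi$ form the $t$-th {\em site} $A\otimes E$, on which the tester never acts again.
The acceptance probability for $\cN_K$ is the polynomial
\begin{equation}\label{eq:p}
p(K)=\langle\Psi_n,(K^{\otimes n}\otimes M)\Psi_n\rangle.
\end{equation}
For an operator $D$ on $(A\otimes E)^{\otimes k}$, its $k$-th derivative in the direction $D$ is
\[
p^{(k)}(K)[D]=\sum_{t_1,\ldots,t_k\ \mathrm{distinct}}\langle\Psi_n,(D_{t_1,\ldots,t_k}\otimes K^{\otimes(n-k)}\otimes M)\Psi_n\rangle,
\]
where $D$ acts on the sites $t_1,\ldots,t_k$ and $K$ on all other sites.

\begin{defin}[Centered and localized factors]
Fix a projection $\Pi$ on $A$.
The $j$-th factor of $D$ is {\em centered} if $\tau_j(D)=0$, and {\em localized} if $\Pi_jD\Pi_j=D$.
\end{defin}
\begin{thm}[Derivative bound]\label{thm:derivative}
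Let $\max\{1,n/d\}\le N\le n$, and assume $K\ge I/2$ and $\tau(K)\le I-\Pi/N$.
Put $w_j=\sqrt N$ if the $j$-th factor of $D$ is centered and localized, $w_j=\sqrt n$ if it is centered but not localized, and $w_j=n$ otherwise.
Then, every $n$-query tester satisfies
\[
\big|p^{(k)}(K)[D]\big|\le(Ck^2\ell)^k\,\|D\|\prod_{j=1}^kw_j.
\]
\end{thm}
For a classical decision tree and diagonal centered $D$, this is a bound on the level-$k$ Fourier $\ell_1$-norm of the kind proved by Tal~\cite{tal} and Sherstov, Storozhenko, and Wu~\cite{ssw}.
What we need is that $D$ may be any operator and that the dimensions enter only through $\ell$.
In particular, $D$ may permute the inputs of different queries.

\subsection{Hard channels}\label{sec:hard}
The hard channels are $\cN_K$ with $K=I+\theta VWV^*$, where $V$ is a Gaussian $d\times r$ matrix and $W$ is a Hermitian operator on $\C^r\otimes E$ with $\tau(W)=0$.
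Channels of this form with $r=1$ were used in~\cite{ffgo,gjd}.
\begin{prop}\label{prop:hard}
Let $\Lambda=C_0\ell^3$ for a large absolute constant $C_0$, and assume $d\ge\Lambda^3$ and $0<\eps\le2^{-14}$.
Suppose an $n$-query tester accepts $\cD$ with probability at least $2/3$.
Suppose also that it accepts with probability at most $1/3$ every channel $\cN$ that satisfies $\|\cN-\cD\|_{(a)}\ge\eps$ and maps some state to $I/m$.
Then, the following hold:
\begin{enumerate}
\item $n\ge c\,d^{3/2}r^{1/2}m/(\Lambda^4\eps^2)$ for every integer $1\le r\le r_*$ with $rm\ge\sqrt d$.
\item $n\ge c\,d^2/(\Lambda^2\eps^2)$.
\end{enumerate}
\end{prop}
The proof interpolates in $\theta$ and integrates by parts $O(\ell)$ times.
Turning derivative bounds into indistinguishability goes back to Raz and Tal~\cite{rt}, and doing so by Gaussian integration by parts is due to Bansal and Sinha~\cite{bs}.
To gain from localized factors, we let a query abort with a small probability when it falls in the range of $V$.
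This is a smooth version of the truncation of the number of hits in~\cite{gjd}.
Theorem~\ref{thm:derivative}, Proposition~\ref{prop:hard}, and Theorem~\ref{thm:lower} are proved in Appendix~\ref{ap:lower}.

\section{Applications}\label{sec:application}
We apply the results to replacement channels in Subsection~\ref{sec:replacement} and to measurements in Subsection~\ref{sec:povm}.
In both, $\eps$ is below an absolute constant.

\subsection{Testing whether the output depends on the input}\label{sec:replacement}
A {\em replacement channel} has the form $X\mapsto\Tr(X)\sigma$ for a state $\sigma$.
Testing membership in this class is Problem~2 of~\cite{gjd}, where a lower bound of $\Omega(dm/\eps^2)$ is proved for adaptive testers and $d\ge2$.
\begin{cor}\label{cor:replacement}
For $d\ge2$, deciding whether a channel is a replacement channel or is $\eps$-far from all replacement channels in diamond distance has query complexity $\widetilde\Theta((d^2+d^{5/3}m)/\eps^2)$.
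\end{cor}

\subsection{Testing two-outcome measurements}\label{sec:povm}
A measurement $\{H,I-H\}$ on $A$ is the channel $X\mapsto\mathrm{diag}(\Tr HX,\Tr(I-H)X)$.
\begin{cor}\label{cor:povm}
Deciding whether two unknown two-outcome measurements satisfy $H=H'$ or $\|H-H'\|\ge\eps$ has query complexity $\widetilde\Theta(d^2/\eps^2)$.
The lower bound holds even if $H'=I/2$ is known.
\end{cor}

\section{Conclusions}\label{sec:conclusion}
We determined, up to polylogarithmic factors in the dimensions, the number of queries needed to certify a quantum channel or to compare two unknown channels in diamond distance.
Copies of the Choi state suffice, and when $m\ge d^{1/3}$, perturbations on $d^{1/3}$ input dimensions are hardest to detect.
Our tester scans exponentially large nets and is not claimed to be computationally efficient.
The exact logarithmic factors and the complexity for each individual reference channel remain open.

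\appendix
\section*{Appendix}
Appendix~\ref{ap:notation} fixes notations.
Appendices~\ref{ap:upper} and~\ref{ap:lower} derive the upper and lower bounds and are independent of each other.
Appendix~\ref{ap:cor} proves the corollaries of Section~\ref{sec:application}.

\section{Notations and standard facts}\label{ap:notation}
The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.
The operator, trace, and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$.
Identity tensor factors are omitted, so that $Q\Delta P$ means $(Q\otimes I)\Delta(P\otimes I)$.
Subscripts indicate the registers on which an operator acts, and $F$ is the swap of two registers.
We use the following facts.
\begin{itemize}
\item[(F1)] For Hermitian $H,G_1,\ldots,G_t$ and independent uniform signs $\epsilon_u$, we have $\E\Tr\exp(H+\sum_u\epsilon_uG_u)\le\Tr\exp(H+\frac12\sum_uG_u^2)$~\cite[Corollary 3.3 and Lemma 4.3]{tropp}.
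\item[(F2)] For $d_1\times d_2$ matrices $G_u$ and independent standard Gaussians $g_u$, we have $\E\|\sum_ug_uG_u\|^2\le C\log(d_1+d_2)\max\{\|\sum_uG_u^*G_u\|,\|\sum_uG_uG_u^*\|\}$~\cite[Theorem 1.5]{tropp}.
\item[(F3)] For $d_1\ge d_2$, the singular values of a $d_1\times d_2$ matrix of independent standard real or complex Gaussians are within $C\sqrt{d_2}+x$ of $\sqrt{d_1}$, except with probability $Ce^{-cx^2}$.
A GUE matrix of size $d_1$ with entries of variance $1/d_1$ has norm at most $3$, except with probability $Ce^{-cd_1}$~\cite[Chapter 6]{as}.
\end{itemize}

\section{Derivation of Theorem~\ref{thm:upper}}\label{ap:upper}
\subsection*{Proof of Proposition~\ref{prop:structure}}
Take an optimal $\alpha$ in Eq.~\eqref{eq:norm}.
By the polar decomposition, we may replace it with $(\alpha^*\alpha)^{1/2}$, which has rank at most $a$ and whose $x$-th largest eigenvalue is at most $x^{-1/2}$.
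Group its nonzero eigenvalues by the ranges $2^b\le x<2^{b+1}$.
There are $O(\ell)$ groups, and a group of size $i$ has eigenvalues at most $i^{-1/2}$.
By the triangle inequality and $\Delta=\Delta^*$, there are projections $P=UU^*$ and $Q=VV^*$, with isometries $U:\C^i\to A$ and $V:\C^j\to A$ and $i\le j\le a$, such that $X=V^*\Delta U$ satisfies
\[
\|X\|_1=\|Q\Delta P\|_1\ge\eps_1\sqrt{ij},\qquad\eps_1=c\eps/\ell^2.
\]
The rank of $X$ is at most $im$, so $\|\Delta\|_2^2\ge\eps_1^2j/m$.
If $j>r_*$, then $r_*=d^{1/3}$ and $j/m\ge1/h$, which gives case~1.
If $j\le r_*$ and $j\le2hi$, we have case~2.
Assume from now on that $2hi<j\le r_*$, and put $j'=\lceil hi\rceil\le2hi$.

Choose a contraction $O=\sum_be_b\otimes O_b$ with $\Tr O^*X=\|X\|_1$.
Then, $\sum_bO_b^*O_b\le I$, so $\sum_bO_bO_b^*$ has trace at most $im$.
Its spectral projection $S$ on $(j',\infty)$ therefore has rank at most $m/h$.
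Let $O'=(I\otimes S)O$ and $O''=O-O'$.
One of $|\Tr O'^*X|$ and $|\Tr O''^*X|$ is at least $\|X\|_1/2$.

Suppose it is the second.
Let $g$ be a $j'\times j$ matrix of standard real Gaussians.
We have $gO''=\sum_{x,b}g_{x,b}\,e_x\otimes O_b''$, where $\sum_bO_b''^*O_b''\le I$ and $\sum_bO_b''O_b''^*\le j'I$.
Thus, (F2) gives $\E\|gO''\|^2\le C\ell j'$, and (F3) gives $\E\|g\|^2\le Cj$.
Since $\E g^*g=j'I$,
\[
j'|\Tr O''^*X|\le\E\big[\|gO''\|\,\|gX\|_1\big]\le C\sqrt{\ell j'j}\,\max_{Q'}\|Q'X\|_1,
\]
where $Q'$ ranges over the projections on $\C^j$ of rank at most $j'$.
Hence, $\|(VQ'V^*)\Delta P\|_1\ge c\eps_1\sqrt{ij'/\ell}$ for some $Q'$, which is case~2.

Suppose it is the first.
Then, $(U,O')\in\cO_{i,j}$, and $Y=Y(U,O')$ satisfies $\Tr V^*Y=\Tr O'^*X$, so $\|Y\|_1\ge\eps_1\sqrt{ij}/2$.
Since $\sum_{q\le j}1/q=O(\ell)$, some $q\le j$ satisfies $q\,s_q(Y)\ge c\eps_1\sqrt{ij}/\ell\ge\eta\sqrt{ij}$.
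Choose $0\le Z\le I$ on $\C^j$, diagonal in the right singular basis of $Y$, such that $YZ$ has exactly $q$ nonzero singular values, all equal to $s_q(Y)$.
Note that $YZ=Y(U,ZO')$ and $(U,ZO')\in\cO_{i,j}$.
If $q\ge i$, then $\|YZ\|_2^2=q\|YZ\|^2\ge\eta^2ij/q\ge\eta^2i$, which is case~3.
If $q<i$, let $V'$ be the partial isometry of rank $q$ in the polar decomposition of $YZ$.
Then,
\[
\eta i\le\|YZ\|_1=\Tr\big[(ZO')^*V'^*\Delta U\big]\le\|V'V'^*\Delta P\|_1,
\]
which is case~2 with $j$ replaced by $i$.\qed

\subsection*{Two tools for Propositions~\ref{prop:testA} and~\ref{prop:testB}}
The first tool bounds the probability of false rejection.
It is a matrix form of de la Pe\~na's inequality for symmetric variables~\cite{dlp}.
For Hermitian $G_1,\ldots,G_t$ and $\lambda>0$, put
\[
H_\lambda=\lambda\sum_uG_u-\frac{\lambda^2}{2}\sum_uG_u^2.
\]
Both tests measure an observable of this form and reject if the outcome is at least $k$.
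\begin{lemma}\label{lem:sym}
Let $\Sigma$ be a state that commutes with every $G_u$.
Assume that for each $u$, there is a unitary that anticommutes with $G_u$ and commutes with $\Sigma$ and all other $G_v$.
Then, the outcome of $H_\lambda$ in $\Sigma$ is at least $k$ with probability at most $e^{-k}$.
\end{lemma}
\begin{proof}
All these operators preserve each eigenspace of $\Sigma$.
On one eigenspace, $\Tr e^{H_\lambda}$ is unchanged if any $G_u$ is replaced by $-G_u$.
Averaging over the signs and using (F1) bounds it by the dimension of the eigenspace.
Thus, $\Tr\Sigma e^{H_\lambda}\le1$, and Markov's inequality applies.
\end{proof}

The second tool is used under the alternative.
For a product state $\Sigma$, let $\|Z\|_\Sigma=(\Tr\Sigma Z^*Z)^{1/2}$, so that $\|Z'Z\|_\Sigma\le\|Z'\|\|Z\|_\Sigma$.
Let $\E_sZ=\Tr_s[\Sigma_sZ]$ be the partial expectation over the $s$-th factor.
The maps $\E_s$ are commuting orthogonal projections for this seminorm.
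If $H$ is Hermitian and $\|H-xI\|_\Sigma\le b$, then by Chebyshev's inequality its outcome is at least $x-10b$ with probability at least $0.99$.

\subsection*{Proof of Proposition~\ref{prop:testA}}
Let $\delta=\rho-\sigma$.
Divide the copies of $\rho\otimes\sigma$ into $t$ training pairs $(s,s')$ and $t$ evaluation pairs $(u,u')$.
Put
\[
\nu=\frac1{2\sqrt t},\qquad b=\min\Big\{\frac D\zeta,\frac{\sqrt t}{32}\Big\},\qquad q=\frac b{b+\nu}.
\]
With an auxiliary register $0$, define
\[
U_s=I+\im\nu(F_{s,0}-F_{s',0}),\qquad G=\Imag\Big[(1-q)\sum_{j=0}^{t-1}q^jU_1\cdots U_j\Big],
\]
where $\Imag Z=(Z-Z^*)/(2\im)$.
Since $\|U_s\|^2\le1+1/t$, all these products and $G$ have norm at most $2$.
Let $G_u$ be $G$ with register $0$ replaced by $u$, minus $G$ with register $0$ replaced by $u'$.
Take $\lambda=\sqrt{k/t}$.
If $\rho=\sigma$, Lemma~\ref{lem:sym} applies with the unitaries $F_{u,u'}$, because every $G_u$ is a linear combination of permutations.

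We turn to the alternative.
We have $\E_sU_s=\bar U:=I+\im\nu\delta$, where $\E_s$ refers to the whole pair.
Thus, the expectation of $G$ over the training pairs is $g(\delta)$, where, with $z=1+\im\nu x$,
\[
g(x)=\Imag\frac{1-(qz)^t}{1-\im bx}=\frac{bx-q^t(\Imag z^t+bx\Real z^t)}{1+b^2x^2}.
\]
For $|x|\le1$, we have $|z|^t\le2$ and $|\Imag z^t|\le2t\nu|x|$.
Let $y=t\nu/b\ge16$.
Then, $q^{-t}=(1+y/t)^t\ge1+y+y^2/4\ge4(1+y)$.
Therefore, $xg(x)\ge bx^2/(2+2b^2x^2)$, and this lower bound increases with $|x|$.
Since $D$ eigenvalues of $\delta$ have modulus at least $\zeta/D$, and $b\zeta/D\le1$,
\[
\gamma:=\Tr\delta g(\delta)\ge\frac{b\zeta^2}{4D}=\min\Big\{\frac\zeta4,\frac{\sqrt t\,\zeta^2}{128D}\Big\}\ge141\sqrt{k/t}
\]
if the constant in the assumption on $t$ is large.

Let $L=\E_uG_u=\Tr_0[\delta_0G]$, which acts on the training pairs and has mean $\gamma$.
Telescoping gives
\[
\Tr_0[\delta_0U_1\cdots U_j]-\Tr\delta\bar U^j=\im\nu\sum_{s\le j}(1-\E_s)\Tr_0\big[Z^{(s)}(F_{s,0}-F_{s',0})\big],\qquad Z^{(s)}=\bar U_0^{j-s}\delta_0U_1\cdots U_{s-1}.
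\]
The operator $\Tr_0[Z^{(s)}F_{s,0}]$ is $Z^{(s)}$ with register $0$ renamed $s$, so its norm is at most $2\|\delta\|$.
The terms of the sum are mutually orthogonal, and so are their adjoints.
Hence, $\|L-\gamma I\|_\Sigma\le4\nu\sqrt t\,\|\delta\|=2\|\delta\|$.
The operators $G_u-L$ are also mutually orthogonal, and $\|G_u\|\le4$.
Consequently,
\[
\|H_\lambda-\lambda t\gamma I\|_\Sigma\le\lambda\big(4\sqrt t+2t\|\delta\|\big)+8\lambda^2t\le14k.
\]
Since $\lambda t\gamma\ge141k$, the test rejects with probability at least $0.99$.\qed

\subsection*{Proof of Proposition~\ref{prop:testB}}
Divide the copies into $t$ training registers $s$ and $t$ evaluation registers $u$.
Let
\[
f=(P_1\otimes P_2+P_2\otimes P_1)F,\qquad G_u=\sum_sf_{s,u},\qquad\lambda=c_1d/t,
\]
where $c_1$ is a small absolute constant.
Note that $f=P_1FP_2+P_2FP_1$, with all four projections on either one of the two registers.
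If $\omega$ commutes with $P_1$ and $P_2$, Lemma~\ref{lem:sym} applies with the unitaries $(I-2P_1)_u$.

Under the alternative, put
\[
\mu=\|X\|_2^2,\quad w=i/d,\quad v=3\mu/d,\quad y=X+X^*,\quad\bar\omega=P_1\omega P_1+P_2\omega P_2.
\]
Then, $\E_sf_{s,u}=y_u$, and the mean of $f$ is $2\mu$.
The assumptions and the positivity of $\omega$ give
\[
\|f\|\le1,\quad\|f\|_\Sigma^2\le2w,\quad\|y\|_\Sigma^2\le w\|X\|^2+\mu/d\le v,\quad\|y\|^2\le w,\quad\|\bar\omega\|\le w,
\]
and $\|(P_1+P_2)\omega(P_1+P_2)\|\le2w$.
Since $t\ge d$ and $t\mu\ge i$, we also have
\begin{equation}\label{eq:scales}
t\le t^2w\le t^3v.
\end{equation}

We use the Hoeffding decomposition.
An operator $\varphi$ on a set $\mathcal S$ of at most three registers is the sum over $\mathcal I\subseteq\mathcal S$ of $\varphi_{\mathcal I}=\prod_{x\in\mathcal I}(1-\E_x)\,\E_{\mathcal S\setminus\mathcal I}\varphi$.
Copies of $\varphi_{\mathcal I}$ on different sets of registers are orthogonal.
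Thus, if each index runs over $t$ registers and the indices are distinct,
\begin{equation}\label{eq:hoeffding}
\Big\|\sum(\varphi-\E_{\mathcal S}\varphi)\Big\|_\Sigma\le C\sum_{\mathcal I\neq\emptyset}t^{|\mathcal S|-|\mathcal I|/2}\,\|\E_{\mathcal S\setminus\mathcal I}\varphi\|_\Sigma.
\end{equation}
For $\varphi=f$, Eqs.~\eqref{eq:scales} and~\eqref{eq:hoeffding} give $\|\sum_uG_u-2t^2\mu I\|_\Sigma\le C\sqrt{t^3v}$.
For the projection $\varphi=f^2$, they give $\|\sum_{s,u}f_{s,u}^2\|_\Sigma\le2t^2w+Ct^{3/2}\sqrt w\le Ct^3v$.
For $\varphi=f_{s,u}f_{s',u}$ with distinct training registers $s$ and $s'$, the partial expectations are as follows:
\[
\begin{array}{c|cccccccc}
\mathcal I&\emptyset&\{u\}&\{s\}&\{s'\}&\{s,u\}&\{s',u\}&\{s,s'\}&\{s,s',u\}\\\hline
\E_{\mathcal S\setminus\mathcal I}\varphi&\Tr\omega y^2&y^2&y\bar\omega&\bar\omega y&fy_u&y_uf&\E_u\varphi&\varphi\\
\text{bound on }\|\cdot\|_\Sigma&v&\sqrt{wv}&w\sqrt v&w\sqrt v&\sqrt v&2w&8w&\sqrt{2w}
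\end{array}
\]
For $\mathcal I=\{s\}$, we used that $y^2$ is block diagonal, so $\|y\bar\omega\|_\Sigma^2=\Tr\bar\omega^3y^2\le w^2v$.
For $\mathcal I=\{s,s'\}$, the operator $\E_u\varphi$ is a sum of four terms.
Each is $\Tr_u[Z_uF_{s,u}F_{s',u}]=Z_{s'}F_{s,s'}$ multiplied on both sides by projections, where $Z=(P_1+P_2)\omega(P_1+P_2)$.
By Eq.~\eqref{eq:scales} and $w\le1$, every bound in the table multiplied by $t^{3-|\mathcal I|/2}$ is $O(t^3v)$.
Hence, $\|\sum_uG_u^2\|_\Sigma\le Ct^3v$.

Let $x=t\mu d\ge Ck$.
Since $\lambda t^2\mu=c_1x$ and $\lambda^2t^3v=3c_1^2x$,
\[
\|H_\lambda-2c_1xI\|_\Sigma\le Cc_1\sqrt x+Cc_1^2x.
\]
Choose $c_1$ small and then the constant in the statement large.
The right-hand side is then at most $c_1x/10$, and $c_1x\ge k$.
Thus, the test rejects with probability at least $0.99$.\qed

\subsection*{Proof of Lemma~\ref{lem:or}}
The first claim follows from $\Gamma\le100\sum_x\Gamma_x$.
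For the second, $(I-\Gamma)\Gamma_x(I-\Gamma)\le0.01I$ gives
\[
\sqrt{0.98}\le\|\Gamma_x^{1/2}\Sigma^{1/2}\|_2\le\|\Gamma\Sigma^{1/2}\|_2+\|\Gamma_x^{1/2}(I-\Gamma)\|\le\sqrt{\Tr\Sigma\Gamma}+0.1,
\]
and hence $\Tr\Sigma\Gamma\ge3/4$.\qed

\subsection*{Proof of Theorem~\ref{thm:upper}}
Let $\eta$ be as in Proposition~\ref{prop:structure}.
We define two families of tests on the same $n=O(\ell^3T/\eta^2)$ copies of the two Choi states.
All nets have radius $(10dm)^{-2}$ in operator norm and are subsets of the sets they cover.

{\bf First family:}\quad
Let $i\le j\le\min\{r_*,2hi\}$ and $D\le im$, and let $\Pi$ belong to a net of the projections on $A$ of rank $j_2=\min\{2j,d\}$.
This net has size $\exp(O(\ell jd))$.
Put
\[
k=C\ell jd,\qquad\zeta=c\eta\sqrt{i/j}\,/\ell,\qquad t=\lceil C'\ell^3jT/(d\eta^2)\rceil.
\]
Since $j/i\le2h$ and $j\le r_*$, we have $(k+D\sqrt k)/\zeta^2=O(\ell^3(hjd+j^{3/2}d^{1/2}m)/\eta^2)=O(\ell^3jT/(d\eta^2))$.
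Thus, $t$ is admissible in Proposition~\ref{prop:testA} if the constant $C'$ is large.
Measure $\{\Pi,I-\Pi\}$ on the first factor of every Choi state.
For either channel, the first outcome has probability $j_2/d$, and the two conditional states differ by $\Pi\Delta\Pi/j_2$.
With probability at least $0.99$, we obtain $2t$ copies of each, and we apply Proposition~\ref{prop:testA} to them.
Otherwise, we accept.

{\bf Second family:}\quad
Let $i\le j\le r_*$, and let $(U,O)$ belong to a net of $\cO_{i,j}$.
A pair is described by $U$, an isometry onto $B'$, and a contraction into $\C^j\otimes B'$.
These have $O(id+ijm^2/h)=O(idh)$ entries, because $r_*m^2\le dh^2$.
So the net has size $\exp(O(\ell idh))$.
Put $k=C\ell idh$ and $t=\lceil C'\ell T/\eta^2\rceil$.
Consider the channel from $A\otimes B$ to $\C^j\oplus\C^d\oplus\C$ that has the Kraus operators
\[
\frac1{\sqrt2}\begin{pmatrix}(I\otimes e_\beta^*)OU^*\\ I\otimes e_\beta^*\\0\end{pmatrix},\qquad\beta=1,\ldots,m,
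\]
and sends the remaining probability to the last summand.
Let $P_1$ and $P_2$ be the projections on the first two summands, and let $\rho$ and $\sigma$ be the images of the Choi states of $\cN$ and $\cM$.
With a fair coin, we prepare
\[
\omega=\tfrac12\rho+\tfrac12(I-2P_1)\sigma(I-2P_1).
\]
The first marginal of a Choi state is $I/d$, so
\[
\Tr P_1\omega\le\frac i{2d},\qquad P_2\omega P_2=\frac{P_2}{2d},\qquad P_2\omega P_1=\frac{Y(U,O)}{4d}.
\]
If $\cN=\cM$, then $\omega$ commutes with $P_1$ and $P_2$.
We apply Proposition~\ref{prop:testB} to $2t$ copies of $\omega$.

{\bf The tester:}\quad
Merge the two families by Lemma~\ref{lem:or}.
On separate copies, use Theorem~\ref{thm:bow} to test $\Delta=0$ against $\|\Delta\|_2\ge\eta_0:=c\eta/(\ell\sqrt h)$, which costs $O(d^2/\eta_0^2)=O(\ell^2T/\eta^2)$ copies.
Here, $c\le1$ is chosen so that $\eta_0\le\sqrt{k/t}$ throughout the first family.
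Reject if either test rejects.
The total cost is $O(\ell^9T/\eps^2)$.

If $\cN=\cM$, the bounds $e^{-k}$ sum to at most $10^{-3}$ over both families when the constants in $k$ are large.
The tester then rejects with probability at most $0.2$.

Let $\|\cN-\cM\|_{(a)}\ge\eps$.
If $\|\Delta\|_2\ge\eta_0$, the Hilbert--Schmidt test rejects with probability at least $0.9$.
Otherwise, $\|\Delta\|_1\le\eta\sqrt{dm}$, and case~2 or~3 of Proposition~\ref{prop:structure} holds.

In case~2, take a projection $\Pi'$ of rank $j_2$ whose range contains those of $P$ and $Q$.
Since $Q\Delta P$ has rank at most $im$, the $im$ largest singular values of $\Pi'\Delta\Pi'$ sum to at least $\eta\sqrt{ij}$.
Passing to the nearest $\Pi$ in the net loses at most $\eta/2$.
Thus, some $D\le im$ satisfies $s_D(\Pi\Delta\Pi/j_2)\ge\zeta/D$.
Also, $\|\Pi\Delta\Pi/j_2\|\le\eta_0\le\sqrt{k/t}$.
The corresponding test rejects with probability at least $0.98$.

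In case~3, passing to the nearest pair in the net changes each entry of $Y$ by at most $2(10dm)^{-2}\|\Delta\|_1$, and so changes $Y$ by at most $\eta/10$ in $\|\cdot\|_2$.
The new matrix satisfies $\|Y\|_2^2\ge\frac i2\max\{\eta^2,\|Y\|^2\}$.
For $X=Y/(4d)$, we get $t\|X\|_2^2\ge C'\ell hi/32$.
The assumptions of Proposition~\ref{prop:testB} hold if $C'$ is large, so the corresponding test rejects with probability at least $0.99$.

In both cases, the merged test rejects with probability at least $3/4$.\qed

\section{Derivation of Theorem~\ref{thm:lower}}\label{ap:lower}
\subsection*{Proof of Theorem~\ref{thm:derivative}}
{\bf Moving the base point to $I$:}\quad
This step is an analogue of the random restriction argument in~\cite{chhl,rt}.
Let $K_1=2K-I$, so that $K_1\ge0$ and $\tau(K_1)\le I-2\Pi/N$.
Enlarge the input space to $A\oplus\C e_\perp$, and extend $\Pi$, $D$, and any perturbation $H$ by zero.
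We modify each query as follows.
The tester tosses a fair coin and keeps a record of it.
On heads, it makes the query.
On tails, it queries $e_\perp$, sets the answer aside, and applies a Stinespring operator of $\cN_{K_1}$ to its input.
With the oracle $\cN_{I+2H}$, the modified query implements $\frac12\cN_{I+2H}+\frac12\cN_{K_1}=\cN_{K+H}$.

From now on, $R_t$, $\Psi_t$, and $M$ refer to the modified tester.
Its maps $R_t$ are contractions, and $\frac12(I+\Pi/N)+\frac12\tau(K_1)\le I$ shows that
\begin{equation}\label{eq:damping}
R_t^*(I+\Pi/N)R_t\le I.
\end{equation}
Its polynomial~\eqref{eq:p} satisfies $\tilde p(I+2H)=p(K+H)$, so $p^{(k)}(K)[D]=2^k\tilde p^{(k)}(I)[D]$.
There are $k!$ possible orders of $t_1,\ldots,t_k$, and $\|M\Psi_n\|\le1$.
It therefore suffices to prove, for $\|D\|=1$, that
\begin{equation}\label{eq:ordered}
\Big\|\sum_{t_1<\cdots<t_k}D_{t_1,\ldots,t_k}\Psi_n\Big\|\le2\prod_{j=1}^k(8qw_j),\qquad q=\lceil5k\ell\rceil.
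\end{equation}

{\bf A seminorm:}\quad
Let $S_1,\ldots,S_n$ be the sites, each a copy of a space $S$ of dimension $s=(d+1)m\le e^\ell$.
For an auxiliary space $\cX$ and an operator $Z$ on $S_1\otimes\cdots\otimes S_t\otimes\cX$, let $|Z|_t$ be the Hilbert--Schmidt norm of the map $\cX\ni x\mapsto Z(\Psi_t\otimes x)$.
The $E$-half of $\Phi$ is maximally mixed.
So the inner product of $Y$ and $Z$ is determined by the operator-valued inner product $\tau_t(Y^*Z)$, and equals
\begin{equation}\label{eq:inner}
\sum_x\big\langle R_t\Psi_{t-1}\otimes e_x,\ \tau_t(Y^*Z)\,(R_t\Psi_{t-1}\otimes e_x)\big\rangle.
\end{equation}
The seminorm has the following properties.
\begin{itemize}
\item[(a)] If $Z$ acts trivially on $S_t$, then $|Z|_t\le|Z|_{t-1}$, because $R_t$ is a contraction that commutes with $Z$.
\item[(b)] If $Z_u$ acts on $S_1,\ldots,S_u,\cX$ and $\tau_u(Z_u)=0$, then $|\sum_{u\le t}Z_u|_t^2\le\sum_{u\le t}|Z_u|_u^2$.
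Indeed, $Z_t$ is orthogonal to the earlier terms by Eq.~\eqref{eq:inner}, and (a) allows induction.
\item[(c)] Let $Z$ act on $S_1,\ldots,S_{t-1}$ and the auxiliary space $S\otimes\cX$, and let $[Z]_t$ be the same operator with $S$ renamed $S_t$.
Then, $|[Z]_t|_t\le\sqrt s\,|Z|_{t-1}$.
To see this, write $\Psi_t=\sum_{y=1}^se_y\otimes L_y\Psi_{t-1}$ with contractions $L_y:\cH_{t-1}\to\cH_t$, and use the triangle and Cauchy--Schwarz inequalities.
\item[(d)] Multiplying $Z$ on either side by a contraction on $\cX$ does not increase $|Z|_t$.
\end{itemize}
The next lemma splits a martingale into a part that is bounded in operator norm and a negligible part.
The dimension of $\cX$ affects only the negligible part.

\begin{lemma}\label{lem:split}
Let $t\le n$.
For $u\le t$, let $\xi_u$ act on $S_1,\ldots,S_u,\cX$, with $\tau_u(\xi_u)=0$ and $\|\xi_u\|\le1$.
Let $w=\sqrt n$.
If $\xi_u=\Pi_u\xi_u\Pi_u$ for all $u$, we may instead take $w=\sqrt N$.
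Then, $\sum_u\xi_u=Z'+Z''$, where $\|Z'\|\le4qw$ and $|Z''|_t\le10qw\,2^{-q}\sqrt{\dim\cX}$.
\end{lemma}
\begin{proof}
First assume that the $\xi_u$ are Hermitian.
Let $U_u(z)=e^{\im z\xi_u}\cdots e^{\im z\xi_1}$, which is unitary for real $z$.
For complex $|z|\le1/(2w)$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
\[
\tau_u(U_u^*U_u)=U_{u-1}^*\,\tau_u\big(e^{-2(\Imag z)\xi_u}\big)\,U_{u-1}\le U_{u-1}^*\big(I+w^{-2}\tau_u(\xi_u^2)\big)U_{u-1}.
\]
The middle factor is at most $(1+1/n)I$ if $w=\sqrt n$, and at most $I+\Pi_u/N$ in the localized case.
By Eqs.~\eqref{eq:damping} and~\eqref{eq:inner}, we get $|U_t(z)|_t^2\le e\dim\cX$ in both cases.
Write $U_t(z)=\sum_jU^{(j)}z^j$.
Then, $U^{(1)}=\im\sum_u\xi_u$, and Cauchy's estimate gives $|U^{(j)}|_t\le\sqrt{e\dim\cX}\,(2w)^j$.

Bernstein's inequality states that $|f'(0)|\le q\max_{[-1,1]}|f|$ for polynomials of degree at most $q$.
By the Hahn--Banach and Riesz--Markov theorems, there is a signed measure $\nu$ on $[-1,1]$ of total variation at most $q$ such that $\int f\,d\nu=f'(0)$ for all these polynomials.
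Put
\[
Z'=-4\im w\int U_t\Big(\frac x{4w}\Big)\,d\nu(x).
\]
Unitarity gives $\|Z'\|\le4qw$.
The terms of degree at most $q$ contribute exactly $\sum_u\xi_u$ to $Z'$.
The other terms have total seminorm at most $4qw\sqrt{e\dim\cX}\sum_{j>q}2^{-j}$.

For general $\xi_u$, apply this to $\left(\begin{smallmatrix}0&\xi_u\\\xi_u^*&0\end{smallmatrix}\right)$ with the auxiliary space $\cX\otimes\C^2$, and take the upper right blocks.
The claim follows from (d) and $4\sqrt{2e}\le10$.
\end{proof}

{\bf Induction:}\quad
For $0\le j\le k$, let $Z_{j,t}$ be the sum over $t_1<\cdots<t_j\le t$ of $D$, with its first $j$ factors on $S_{t_1},\ldots,S_{t_j}$ and its other factors on the auxiliary space $S^{\otimes(k-j)}$.
Then, $Z_{0,t}=D$ and $Z_{j,t}=\sum_{u\le t}[Z_{j-1,u-1}]_u$.
Let
\[
b_j=\prod_{i\le j}(8qw_i),\qquad\vartheta_0=0,\qquad\vartheta_j=s\vartheta_{j-1}+3\cdot2^{-q}s^{k/2}.
\]
We claim that for all $t\le n$, we can write $Z_{j,t}=Z'_{j,t}+Z''_{j,t}$ with $\|Z_{j,t}'\|\le b_j$ and $|Z_{j,t}''|_t\le\vartheta_jb_j$.
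This is clear for $j=0$.
If the $j$-th factor is not centered, then $w_j=n$, and the step follows from the triangle inequality, (a), and (c).

Suppose that the $j$-th factor is centered.
On the first auxiliary factor, apply the map $Y\mapsto Y-\tau(Y)\otimes I$, followed by $Y\mapsto\Pi Y\Pi$ if the factor is localized.
This map fixes $Z_{j-1,u-1}$.
It at most doubles both the norm and the seminorm by (d), since $\tau(Y)\otimes I$ is an average of conjugates of $Y$ by unitaries on the auxiliary space.
Apply it to both parts of $Z_{j-1,u-1}$, rename that factor $S_u$, and sum over $u$.
By Lemma~\ref{lem:split}, the sum of the first parts is an operator of norm at most $8qw_jb_{j-1}=b_j$ plus one of seminorm at most $3\cdot2^{-q}s^{k/2}b_j$.
By (b) and (c), the sum of the second parts has seminorm at most $2\sqrt{ns}\,\vartheta_{j-1}b_{j-1}$.
This is at most $s\vartheta_{j-1}b_j$ because $n\le dw_j^2$.
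The claim follows.

Finally, $\vartheta_k\le3\cdot2^{-q}s^{3k/2}\le1$.
For $j=k$, the auxiliary space is trivial, so $\|Z_{k,n}\Psi_n\|\le2b_k$, which is Eq.~\eqref{eq:ordered}.\qed

\subsection*{Proof of Proposition~\ref{prop:hard}, part 1}
Put $\theta_0=128\eps\le2^{-7}$.
A tester can be padded with unused queries, so it suffices to derive a contradiction for
\[
n=\Big\lfloor\frac{d^{3/2}r^{1/2}m}{100\Lambda^4\theta_0^2}\Big\rfloor.
\]
Let $\kappa=\Lambda\sqrt{r/d}$, $N=\kappa^2n$, and $\gamma=4/N$.
The assumptions $d\ge\Lambda^3$, $r\le d^{1/3}$, and $rm\ge\sqrt d$ imply $d^{-1/2}\le\kappa\le1$ and $N\ge64$.
Also, $\theta_0\sqrt n\le dm$.

{\bf Random channels:}\quad
Let $V\in\C^{d\times r}$ have independent centered complex Gaussian entries of variance $1/d$.
Let $P=VV^*$, and let $\Pi$ be the projection on its range.
Let $(H_\alpha)$ be an orthonormal basis of the real space of Hermitian operators $H$ on $\C^r\otimes E$ with $\tau(H)=0$.
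Let $W=(rm)^{-1/2}\sum_\alpha g_\alpha H_\alpha$, where the $g_\alpha$ are standard real Gaussians, independent of each other and of $V$.
We have
\begin{equation}\label{eq:cov}
\sum_\alpha VH_\alpha V^*\otimes VH_\alpha V^*=\big((P\otimes P)F_A\big)\otimes\Theta,\qquad\Theta=F_E-I/m,
\end{equation}
where $F_A$ and $F_E$ swap the two copies of $A$ and $E$.
Both factors of $\Theta$ are centered, and $\|\Theta\|\le3/2$.

Let $\chi(V,W)\in[0,1]$ be a function that is $O(1)$-Lipschitz for $\|\cdot\|_2$ and satisfies
\begin{align*}
\chi=0&\quad\text{unless}\quad\tfrac12\le s_r(V),\quad\|V\|\le2,\quad\|W\|\le8,\quad\|W\|_2\ge\tfrac12\sqrt{rm},\\
\chi=1&\quad\text{if}\quad\tfrac34<s_r(V),\quad\|V\|<\tfrac32,\quad\|W\|<7,\quad\|W\|_2>\tfrac23\sqrt{rm}.
\end{align*}
The operator $W$ has the law of $G-\tau(G)\otimes I$ for a GUE matrix $G$, and $rm\|W\|_2^2$ is chi-squared with $r^2(m^2-1)$ degrees of freedom.
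By (F3), the conditions in the second line fail with probability at most $Ce^{-c\sqrt d}$.

Assume $\chi\neq0$.
Then, $I+\theta_0VWV^*$ defines a channel that maps every state in the kernel of $P$ to $I/m$.
In Eq.~\eqref{eq:norm}, take $\alpha$ with $\alpha^*\alpha=\Pi^{\mathsf T}/r$.
The distance of this channel from $\cD$ is at least
\[
\frac{\theta_0\|VWV^*\|_1}{rm}\ge\frac{\theta_0\|W\|_2^2}{4rm\|W\|}\ge\eps.
\]
For $0\le\theta\le\theta_0$, let
\[
K=I+\theta VWV^*-\gamma P,\qquad\phi(\theta)=\E[\chi\,p(K)].
\]
When $\chi\neq0$, we have $K\ge I/2$ and $\tau(K)\le I-\Pi/N$, so Theorem~\ref{thm:derivative} applies.
By Eq.~\eqref{eq:p}, $p$ is monotone on positive operators, and hence $\phi(\theta_0)\le1/3$.
On the other hand, $I-(I-\gamma P)^{\otimes n}\le\gamma\sum_tP_t$ when $\chi\ne0$, the vector $\Psi_n$ does not depend on $V$, and $\E P=(r/d)I$.
Therefore,
\[
\phi(0)\ge p(I)\,\E\chi-\gamma nr/d\ge\tfrac23\E\chi-4/\Lambda^2\ge0.6.
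\]
We obtain a contradiction by showing that $|\phi(\theta_0)-\phi(0)|\le0.04$.

{\bf Diagrams:}\quad
A {\em diagram} $G$ has vertices $1,\ldots,k$ and a permutation $\pi$, which we view as a set of wires $j\to\pi(j)$.
The wire leaving $j$ is either {\em plain}, with $Q_j=I$, or {\em marked}, with $Q_j=P$.
In addition, some vertices are matched in disjoint pairs.
Let $\Omega$ be the operator on $E^{\otimes k}$ that is $\Theta$ on each pair and $I$ on each unmatched vertex.
Define
\[
D_G=\Big(\sum_{x,y\in\{1,\ldots,d\}^k}\prod_{j=1}^k(Q_j)_{x_j,y_{\pi(j)}}\bigotimes_{j=1}^ke_{x_j}e_{y_j}^*\Big)\otimes\Omega,\qquad\val(G)=\E\big[\chi\,p^{(k)}(K)[D_G]\big].
\]
The operator in parentheses is $\bigotimes_jQ_j$ times a permutation operator, so $\|D_G\|\le5^k$ when $\chi\neq0$.
Matched vertices are centered, and vertices that touch no plain wire are localized.

Let $G_0$ be the cycle of two matched vertices with two marked wires.
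Since $\phi'(\theta)=\E[\chi\,p^{(1)}(K)[VWV^*]]$, Gaussian integration by parts in $W$ and Eq.~\eqref{eq:cov} give
\begin{equation}\label{eq:start}
\phi'(\theta)=\frac\theta{rm}\val(G_0)+(\text{cutoff term}).
\end{equation}
Here and below, a cutoff term collects the contributions in which a derivative falls on $\chi$.

{\bf One expansion step:}\quad
Take a marked wire $j\to\pi(j)$.
Write its entry as $P_{x,y}=\sum_bV_{x,b}\overline{V_{y,b}}$, where $x=x_j$ and $y=y_{\pi(j)}$, and use $\E[V_{x,b}f]=d^{-1}\E[\partial f/\partial\overline{V_{x,b}}]$.
We have
\[
\sum_b\overline{V_{y,b}}\,\frac{\partial P_{x',y'}}{\partial\overline{V_{x,b}}}=\delta_{x,y'}P_{x',y},\qquad\sum_b\overline{V_{y,b}}\,\frac{\partial K}{\partial\overline{V_{x,b}}}=(K-I)e_ye_x^*.
\]
The derivative of $p^{(k)}(K)[D]$ in a direction $H$ of $K$ is $p^{(k+1)}(K)[D\otimes H]$.
So differentiating $K$ creates a vertex $k+1$, a plain wire $j\to k+1$, and a wire $k+1\to\pi(j)$ that carries $K-I=\theta VWV^*-\gamma P$.
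In the term that contains $W$, we integrate by parts once more, now in $W$, and use Eq.~\eqref{eq:cov}.
As a result, $\val(G)$ is a cutoff term plus a linear combination of the values of the following diagrams.
\begin{itemize}
\item {\em Contractions.}
The wire leaving $j$ becomes plain, with coefficient $r/d$.
Or it exchanges its target with another marked wire and then becomes plain, with coefficient $1/d$.
There are at most $k$ contractions.
\item {\em Single insertion.}
The wire becomes $j\to k+1\to\pi(j)$, where the new vertex is unmatched, the first wire is plain, and the second is marked.
The coefficient is $-\gamma/d$.
\item {\em Pair insertion.}
The wire becomes $j\to k+1\to k+2\to\pi(j)$, where the new vertices are matched to each other, the first wire is plain, and the other two are marked.
The coefficient is $\theta^2/(drm)$.
\end{itemize}
Each step adds one plain wire, which leaves $j$, and keeps all earlier plain wires.

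{\bf Order of the steps:}\quad
Call a diagram {\em closed} if it has no marked wire.
Starting from $G_0$, we expand every diagram that is not closed, for $L=\lceil3\ell\rceil$ rounds.
If some component of the plain wires is a path, we choose $j$ to be its last vertex.
Otherwise, we choose any marked wire.
By induction, the plain wires always form disjoint cycles and at most one path.

Suppose that $G$ has $s$ plain wires and $v$ unmatched vertices.
Then, at most $s+1$ vertices touch a plain wire, and exactly $s$ do if $G$ is closed.
Every unmatched vertex is among them.
Also, $k\le2L+2\le10\ell$, so we can choose $C_0$ such that $5Ck^2\ell\le\Lambda$ for the constant $C$ of Theorem~\ref{thm:derivative}.
Define
\[
\wt(G)=\Lambda^kn^v(\kappa\sqrt n)^{k-v}\kappa^{-(s-v)}.
\]
Theorem~\ref{thm:derivative} gives $|\val(G)|\le\wt(G)/\kappa$ in general, and $|\val(G)|\le\wt(G)$ if $G$ is closed.

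A contraction, a single insertion, and a pair insertion multiply the weight by $1/\kappa$, $\Lambda n$, and $\Lambda^2\kappa n$, respectively.
Including the absolute values of the coefficients and the number of choices, the three kinds of steps contribute factors of at most
\begin{equation}\label{eq:factors}
\frac{10\ell\,r}{d\kappa}=\frac{10\ell}\Lambda\sqrt{\frac rd},\qquad\frac{\Lambda n\gamma}d\le\frac4\Lambda,\qquad\frac{\Lambda^2\kappa n\theta_0^2}{drm}\le\frac1{100\Lambda}.
\end{equation}
Their sum is at most $1/2$, even if $\sqrt{r/d}$ is omitted from the first.

{\bf Cutoff terms:}\quad
The cutoff term in the expansion of $G$ is a sum of $O(d^2m^2)$ terms of the form $\E[\partial\chi\cdot p^{(k')}(K)[D']]$, with $k'\in\{k,k+1\}$ and coefficients at most $\theta^{k'-k}$.
The operator $D'$ is obtained by putting $e_x(Ve_b)^*$ on the chosen wire, or $VH_\alpha V^*$ on the wire leaving the new vertex.
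It has norm at most $5^{k'}$, and it is centered at the matched vertices and at the new vertex, if there is one.
The derivatives of $\chi$ are bounded.
They vanish almost everywhere on $\{\chi=0\}$, and they are nonzero with probability at most $Ce^{-c\sqrt d}$.
Theorem~\ref{thm:derivative}, without any gain from localization, bounds the cutoff term by
\[
Cd^2m^2(1+\Lambda\theta_0\sqrt n)\,\kappa^{-k}e^{-c\sqrt d}\,\wt(G)\le e^{C\ell^2-c\sqrt d}\,\wt(G)\le\wt(G)/d.
\]
We used $\Lambda\le d$ in the first inequality, and $\sqrt d\ge C_0^{3/2}\ell^{9/2}$ with $C_0$ large in the second.
In the same way, the cutoff term in Eq.~\eqref{eq:start} is at most $\sqrt n\,e^{C\ell^2-c\sqrt d}\le0.01/\theta_0$.

{\bf Summation:}\quad
The diagram $G_0$ has two marked wires, and only a contraction lowers their number, by one.
Thus, every closed diagram is reached through at least two contractions.
By Eq.~\eqref{eq:factors}, the closed diagrams contribute at most $2(r/d)\wt(G_0)$ to $|\val(G_0)|$.
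The diagrams that are not closed after $L$ rounds contribute at most $2^{-L}\kappa^{-1}\wt(G_0)\le\wt(G_0)/d$.
The cutoff terms contribute at most $2\wt(G_0)/d$.
Since $\wt(G_0)=\Lambda^4nr/d$, we get $|\val(G_0)|\le5\Lambda^4nr^2/d^2$.
Integrating Eq.~\eqref{eq:start} gives
\[
|\phi(\theta_0)-\phi(0)|\le\frac{5\Lambda^4\theta_0^2nr}{2d^2m}+0.01\le\frac1{40}\cdot\frac{r^{3/2}}{d^{1/2}}+0.01\le0.04,
\]
where the last inequality uses $r\le d^{1/3}$.\qed

\subsection*{Proof of Proposition~\ref{prop:hard}, part 2}
Put $\theta_0=8\eps$, and suppose that $\zeta:=\theta_0\Lambda\sqrt n/d\le1/100$.
Take $V$ and $P$ as above with $r=1$.
Let $W_0=\mathrm{diag}(1,-1,1,-1,\ldots)$, with last entry $0$ if $m$ is odd.
Let $\chi$ be the cutoff above with the conditions on $W$ omitted, and put $K=I+\theta P\otimes W_0$ and $\phi(\theta)=\E[\chi\,p(K)]$.
When $\chi\neq0$ and $\theta=\theta_0$, the channel $\cN_K$ maps some state to $I/m$, and its distance from $\cD$ is at least $\theta_0\|V\|^2\|W_0\|_1/m\ge\eps$.
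Hence, $\phi(\theta_0)\le1/3$, while $\phi(0)\ge0.6$.

Let $G_k$ be the cycle on $k$ vertices with exactly one marked wire, and let $G_k^\circ$ be the cycle with none.
In both, take $\Omega=W_0^{\otimes k}$, so that all vertices are centered.
For $k\le L+1$, Theorem~\ref{thm:derivative} with $\Pi=0$ and $N=n$ bounds both values by $(\Lambda\sqrt n)^k$.
We have $\phi'(\theta)=\val(G_1)$, and the same integration by parts in $V$ gives
\[
\val(G_k)=\frac1d\val(G_k^\circ)+\frac\theta d\val(G_{k+1})+(\text{cutoff term}).
\]
The cutoff term is at most $Ce^{-cd}(\Lambda\sqrt n)^k\le(\Lambda\sqrt n)^k/d$.
Iterating $L$ times, we obtain
\[
|\phi(\theta_0)-\phi(0)|\le2\sum_{k=1}^L\zeta^k+d\,\zeta^{L+1}\le0.04,
\]
which is a contradiction.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
First assume $d\ge\Lambda^3$, and let $r=\lfloor r_*\rfloor\ge r_*/2$.
If $rm\ge\sqrt d$, the two parts of Proposition~\ref{prop:hard} give $n\ge cT/(\ell^{12}\eps^2)$.
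If $rm<\sqrt d$, then $T\le3d^2$, and part~2 suffices.

Now assume $d<\Lambda^3$.
Then, $T\le2d^2m\le C\ell^{18}m$.
A query to the channel $X\mapsto\Tr(X)\rho$ is simulated by one copy of $\rho$, and the distance of this channel from $\cD$ is $\|\rho-I/m\|_1$.
Theorem~\ref{thm:ow} gives $n\ge cm/\eps^2\ge cT/(\ell^{18}\eps^2)$.\qed

\section{Proofs of the corollaries}\label{ap:cor}
\subsection*{Proof of Corollary~\ref{cor:replacement}}
One query to $\cN$ simulates the replacement channel $X\mapsto\Tr(X)\cN(I/d)$, which equals $\cN$ if $\cN$ is a replacement channel.
Applying Theorem~\ref{thm:upper} to these two channels gives the upper bound.

Suppose that $\cN$ maps some state to $I/m$, and let $\mathcal R$ be a replacement channel.
Then, $\|\cD-\mathcal R\|_{(d)}\le\|\cN-\mathcal R\|_{(d)}$, so $\|\cN-\cD\|_{(d)}\le2\|\cN-\mathcal R\|_{(d)}$.
For $d\ge\Lambda^3$, the lower bound therefore follows from Proposition~\ref{prop:hard} with $2\eps$ in place of $\eps$.
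For $2\le d<\Lambda^3$, it follows from the bound $\Omega(dm/\eps^2)$ in~\cite[Corollary 1]{gjd}.\qed

\subsection*{Proof of Corollary~\ref{cor:povm}}
By Eq.~\eqref{eq:norm}, the diamond distance between the two measurements is $2\|H-H'\|$.
The upper bound is Theorem~\ref{thm:upper} with $m=2$.
The channels in the proof of part~2 of Proposition~\ref{prop:hard} are measurements because $W_0$ is diagonal, and $\cD$ is the measurement with $H'=I/2$.
This gives the lower bound for $d\ge\Lambda^3$.
Otherwise, $d$ is bounded by an absolute constant, and the bound $\Omega(1/\eps^2)$ for testing a fair coin suffices.\qed

\begin{thebibliography}{99}
\bibitem{as} G.~Aubrun and S.~Szarek. {\em Alice and Bob Meet Banach}. American Mathematical Society, 2017.
\bibitem{bow} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright. Quantum state certification. In {\em STOC}, 2019. arXiv:1708.06002.
\bibitem{bs} N.~Bansal and M.~Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. In {\em STOC}, 2021.
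\bibitem{bi} C.~Butucea and Yu.~I.~Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. {\em Bernoulli}, 19, 2013.
\bibitem{chhl} E.~Chattopadhyay, P.~Hatami, K.~Hosseini, and S.~Lovett. Pseudorandom generators from polarizing random walks. {\em Theory of Computing}, 15, 2019.
\bibitem{cwz} K.~Chen, Q.~Wang, and Z.~Zhang. Strict hierarchy for quantum channel certification to unitary. arXiv:2604.26900, 2026.
\bibitem{dlp} V.~H.~de la Pe\~na. A general class of exponential inequalities for martingales and ratios. {\em Annals of Probability}, 27, 1999.
\bibitem{ffgo} O.~Fawzi, N.~Flammarion, A.~Garivier, and A.~Oufkir. Quantum channel certification with incoherent strategies. In {\em COLT}, 2023. arXiv:2303.01188.
\bibitem{gjd} H.~Ghosh, A.~Jackson, and A.~Datta. Lower bounds for testing the completely depolarizing channel. arXiv:2611.20366, 2026.
\bibitem{hlm} A.~W.~Harrow, C.~Y.-Y.~Lin, and A.~Montanaro. Sequential measurements, disturbance and property testing. In {\em SODA}, 2017.
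\bibitem{lmr} S.~Lloyd, M.~Mohseni, and P.~Rebentrost. Quantum principal component analysis. {\em Nature Physics}, 10, 2014.
\bibitem{ow} R.~O'Donnell and J.~Wright. Quantum spectrum testing. In {\em STOC}, 2015.
\bibitem{paninski} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. {\em IEEE Transactions on Information Theory}, 54, 2008.
\bibitem{rt} R.~Raz and A.~Tal. Oracle separation of BQP and PH. In {\em STOC}, 2019.
\bibitem{ras} G.~Rosenthal, H.~Aaronson, S.~Subramanian, A.~Datta, and T.~Gur. Quantum channel testing in average-case distance. arXiv:2409.12566, 2024.
\bibitem{senge} S.~Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.30.61, 2026.
\bibitem{ssw} A.~A.~Sherstov, A.~A.~Storozhenko, and P.~Wu. An optimal separation of randomized and quantum query complexity. In {\em STOC}, 2021.
\bibitem{tal} A.~Tal. Towards optimal separations between quantum and randomized query complexities. In {\em FOCS}, 2020.
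\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics}, 12, 2012.
\bibitem{watrous} J.~Watrous. {\em The Theory of Quantum Information}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
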